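\documentclass[onecolumn,nofootinbib,notitlepage,tightenlines,11pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{myprop}[mythm]{Proposition}
\newtheorem{mylem}[mythm]{Lemma}
\theoremstyle{definition}
\newtheorem{myremark}[mythm]{Remark}
\newtheorem{myass}[mythm]{Assumption}

\newcommand{\introsection}[1]{\vspace{3mm}\emph{#1}.---}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\BB}{\mathsf{B}}
\newcommand{\GG}{\mathsf{G}}
\newcommand{\Id}{\mathsf{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\AM}{\mathrm{AM}}
\allowdisplaybreaks

\begin{document}

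\title{Approximating the Capacity of Peak-Limited Gaussian Vector Channels\\ Is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the complexity of approximating the capacity of the memoryless channel $Y=\HH X+Z$, where $\HH$ is a given rational matrix, $Z$ is white Gaussian noise, and each of the $n$ inputs obeys a peak-power constraint. Computing the capacity to within one bit is PSPACE-complete. So is computing it to within $n^{1-\delta}$ nats for any fixed $\delta\in(0,1)$, whereas a log-determinant is accurate to $n$ nats. The hard channels have a low signal-to-noise ratio per input and a condition number arbitrarily close to one. We deduce that, unless $\PSPACE=\AM$, for every polynomial bound on the encoder size there are such channels on which the throughput of every code stays $n^{1-\delta}$ nats below capacity, however the code is designed and decoded. PSPACE-hardness extends to vector channels built from any sufficiently smooth scalar channel with positive, efficiently computable Fisher information. One example is the discrete-time Poisson channel with unit dark current.
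\end{abstract}

\maketitle

\section{Introduction}

A Gaussian vector channel with $n$ inputs and $m$ outputs is specified by a matrix $\HH\in\R^{m\times n}$. It maps an input $X\in\R^n$ to $Y=\HH X+Z$, where $Z$ is a standard normal vector drawn afresh in every channel use. Under a constraint on the total average power, its capacity follows from the singular values of $\HH$ by water-filling \cite{telatar}. Physical transmitters are also limited in amplitude. If each input is subject to a peak-power constraint, which we normalize to one, the capacity is
\begin{equation}\label{eq:capacity}
C(\HH)=\left\{\begin{array}{ll}\sup\limits_{P_X} & I(X;\HH X+Z)\\ \text{s.t.} & \PP\big[X\in[-1,1]^n\big]=1.\end{array}\right.
\end{equation}
Problem \eqref{eq:capacity} is a single-letter formula and a convex program, and it is completely described by $mn$ numbers. Its decision variable, however, is a probability measure on a continuum. In this article we ask how hard it is to approximate its value.

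\introsection{Previous Work and Contributions}
For a discrete memoryless channel (DMC) given by its transition matrix, the Blahut-Arimoto algorithm \cite{blahut,arimoto} finds the capacity to within $\varepsilon$ in time polynomial in the alphabet sizes and $1/\varepsilon$. Sutter, Sutter, Mohajerin Esfahani and Lygeros \cite{sutter} obtained explicit convergence rates for channels with a bounded scalar input and a countable output alphabet by smoothing the dual program. Their examples are the Poisson channel and the Gaussian channel with a quantized output. They remark that capacity problems with continuous inputs are NP-hard in general, and they ask which structural properties of a channel allow the integrals in their scheme to be evaluated efficiently. Linear mixing followed by Gaussian noise is a natural first candidate for a structure that keeps the computation efficient as the number of inputs grows.

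The study of \eqref{eq:capacity} goes back to Smith \cite{smith}, who showed that the optimal input is discrete for $m=n=1$. Analytic upper bounds were derived in \cite{mckellips,thangaraj}, and Dytso \emph{et al.} \cite{dytso} gave upper and lower bounds for general matrices, with guaranteed gaps that grow at least linearly in $n$. As $t\to0$, the ratio $C(t\HH)/t^2$ tends to $\frac12\max_{x\in[-1,1]^n}\|\HH x\|^2$, so \eqref{eq:capacity} contains the maximum cut problem. In this limit an input with two mass points is asymptotically optimal, and the only difficulty is to find it.

The hardness results for capacities that we are aware of rely on features that \eqref{eq:capacity} lacks. NP-hardness is known for quantum channels \cite{beigi} and multiple access channels \cite{leditzky}. Closest to our work, Agarwal \cite{agarwal} proved PSPACE-hardness for a class of Markov channels with feedback. Uncomputability is known for finite-state channels \cite{elkouss}, for colored noise with a computable spectrum \cite{boche}, and for Gaussian networks \cite{networks}.

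We show that approximating \eqref{eq:capacity} is PSPACE-complete, both for an error of one bit and for an error of $n^{1-\delta}$ with any fixed $\delta\in(0,1)$ (Theorem~\ref{thm:main}). The exponent cannot be raised to one, since an error of $n$ is achieved in closed form. The reduction is deterministic. It produces $n$ identical scalar channels of low signal-to-noise ratio, coupled by crosstalk whose relative strength is below any prescribed constant.

Hardness at this level has a consequence for communication that does not follow from NP-hardness. For a fixed binary-input symmetric channel, polar codes reach a gap $\varepsilon$ to capacity with complexity polynomial in $1/\varepsilon$ \cite{guruswami}. We prove that, unless $\PSPACE=\AM$, encoders of size polynomial in $n$ cannot come within $n^{1-\delta}$ of $C(\HH)$ on all of these channels (Theorem~\ref{thm:codes}). Unlimited resources may be spent on designing the code and on decoding it. The assumption holds, for instance, if the polynomial hierarchy does not collapse. A separation in a similar spirit was obtained for quantum channels, under cryptographic assumptions, by Meyer \emph{et al.} \cite{meyer}. Finally, we show that PSPACE-hardness holds for the vector version of every scalar channel that satisfies a regularity assumption (Theorem~\ref{thm:general}). This includes the two examples of \cite{sutter}, for positive rational dark current and rational quantizer thresholds.

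The proof starts from the interactive protocol for PSPACE \cite{lfkn,shamir,shen}, which we express as the existence of a joint distribution with uniform marginals on exponentially large alphabets. Interactive proofs have been turned into large linear programs before, in the study of no-signaling provers \cite{ikm}. Our main step is to make a Gaussian channel of polynomial dimension test these marginals. To this end each symbol is sent with one of exponentially many almost orthogonal signals, at a rate slightly above capacity. With a small probability $\theta$ the noise is favorable and the receiver can identify the signal. A non-uniform marginal therefore costs mutual information of order $\theta$. Dependence between the symbols is hardly visible, because two of them are rarely identified together. Since $\theta$ can be made very small, weak crosstalk suffices to hold the transmitter to the prescribed signals and to the rules of the protocol.

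\introsection{Structure}
Section~\ref{sec:gauss} constructs the hard channels, proves PSPACE-completeness and derives the limitation on efficient encoders. Section~\ref{sec:general} treats other noise models, in particular the Poisson channel. Section~\ref{sec:conclusion} lists open questions. Several auxiliary statements are proved in the appendix.

\introsection{Notation}
Information is measured in nats. We write $D(\cdot\|\cdot)$ for the relative entropy, $P_Y$ for the law of $Y$, and $\nu$ for the standard normal law in the dimension at hand. Norms of vectors are Euclidean, $\Id$ is the identity matrix, $r^+:=\max\{r,0\}$, and $\one\{\cdot\}$ is an indicator. Rational data are encoded in binary. A \emph{formula} $\Phi$ is a fully quantified Boolean formula in prenex form whose quantifier-free part is a 3-CNF, and $|\Phi|$ is its length. Deciding whether $\Phi$ is true is PSPACE-complete \cite{stockmeyer}. We call an approximation problem PSPACE-hard if one call to any solver for it decides $\Phi$ in deterministic polynomial time, and PSPACE-complete if it can moreover be solved in polynomial space. $\AM$ is the class of languages with constant-round Arthur-Merlin proofs \cite{babai}.

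\section{Gaussian Vector Channel}\label{sec:gauss}

We first record the accuracy that standard estimates provide.

\begin{mylem}\label{lem:logdet}
Every $\HH\in\R^{m\times n}$ satisfies $\big|C(\HH)-\frac12\ln\det(\Id+\HH^\top\HH)\big|\le n$.
\end{mylem}
\begin{proof}
For $x\in[-1,1]^n$, the relative entropy from $\mathcal N(\HH x,\Id)$ to $\mathcal N(0,\Id+\HH\HH^\top)$ is at most $\frac12\ln\det(\Id+\HH^\top\HH)+\frac12\|x\|^2$, which gives the upper bound. If $X$ is uniform on the cube, its best linear estimate from $Y$ has error covariance $(3\Id+\HH^\top\HH)^{-1}$. Hence $I(X;Y)\ge\frac12\ln\det(3\Id+\HH^\top\HH)-\frac n2\ln\frac{\pi\e}{2}$, and $\frac12\ln\frac{\pi\e}{2}<1$.
\end{proof}

\subsection{Preliminaries}

The reduction uses three tools: the dual of \eqref{eq:capacity}, a hard problem about marginals, and an explicit set of almost orthogonal signals.

\subsection*{Duality}

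The following is weak duality as used in \cite{sutter}, with a function $f$ in the role of the Lagrange multiplier.

\begin{mylem}\label{lem:dual}
For every bounded input $X$ and $Y=\HH X+Z$,
\begin{equation}\label{eq:identity}
I(X;Y)=\tfrac12\E\|\HH X\|^2-D(P_Y\|\nu).
\end{equation}
For every measurable $f:\R^m\to[0,\infty)$ with $\E\,\e^{f(Z)}<\infty$,
\begin{equation}\label{eq:dual}
C(\HH)\le\ln\E\,\e^{f(Z)}+\sup_{x\in[-1,1]^n}\Big\{\tfrac12\|\HH x\|^2-\E f(\HH x+Z)\Big\}.
\end{equation}
\end{mylem}
\begin{proof}
Equation \eqref{eq:identity} is the identity $I(X;Y)=\E D(P_{Y|X}\|\nu)-D(P_Y\|\nu)$. Inserting the Donsker-Varadhan inequality $D(P_Y\|\nu)\ge\E f(Y)-\ln\E\,\e^{f(Z)}$ gives \eqref{eq:dual}.
\end{proof}

\subsection*{Distributions with uniform marginals}

\begin{myprop}\label{prop:marginals}
From a formula $\Phi$ one can compute in polynomial time positive integers $K,b\le P$, with $P$ polynomial in $|\Phi|$, and a circuit of at most $P$ NAND gates that recognizes a set $\T\subseteq(\{0,1\}^b)^K$ with the following properties.
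\begin{enumerate}[(i)]
\item If $\Phi$ is true, some distribution on $\T$ has all of its $K$ marginals uniform.
\item If $\Phi$ is false, there are functions $g_1,\dots,g_K:\{0,1\}^b\to[-P,P]$ such that
\begin{equation}\label{eq:g}
2^{-b}\sum_{a}\e^{g_i(a)}\le1\quad\text{for all }i,\qquad \sum_{i=1}^Kg_i(a_i)\ge8K\quad\text{for all }(a_1,\dots,a_K)\in\T.
\end{equation}
\end{enumerate}
\end{myprop}
\begin{proof}
See Appendix~\ref{ap:marginals}.
\end{proof}

The functions $g_i$ enter only the analysis. The reduction never has to compute them.

\subsection*{Almost orthogonal signals}

\begin{mylem}[{\cite[third construction]{aghp}}]\label{lem:aghp}
Given $\ell\in\mathbb N$ and a rational $\beta\in(0,1)$, one can construct, in time polynomial in $\ell/\beta$, sets $M_1,\dots,M_L\subseteq\{1,\dots,\ell\}$, where $L\le(2\ell/\beta)^2$ is a power of four, with the following property. The vectors $c_a\in\{\pm1\}^L$ defined for $a\in\{0,1\}^\ell$ by $c_a(l):=\prod_{j\in M_l}(-1)^{a_j}$ satisfy $|\langle c_a,c_{a'}\rangle|\le\beta L$ whenever $a\neq a'$.
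\end{mylem}

\subsection{Channel Construction}\label{sec:construction}

Fix a constant $\kappa>0$, which will bound the crosstalk. By decreasing it we may assume that $1/\kappa$ is an integer. Apply Proposition~\ref{prop:marginals} to a formula $\Phi$. Since $P$ can be increased freely, we take it to be a power of two that exceeds $|\Phi|$ and a sufficiently large constant depending only on $\kappa$. Asymptotic notation in the construction refers to $P\to\infty$. Set
\begin{equation}\label{eq:parameters}
\ell:=P^4,\qquad N:=2^\ell,\qquad\gamma:=P^{-16},\qquad\beta:=P^{-26},
\end{equation}
and let $L$ and $c_a$ be as in Lemma~\ref{lem:aghp}. The first $b$ bits of a symbol $a\in\{0,1\}^\ell$ form its \emph{head} $\bar a$.

We next choose the energy $\sigma^2$ of the signals. The variable $S$ below describes by how much the log-likelihood ratio of the transmitted signal exceeds $\ln N$.

\begin{mylem}\label{lem:sigma}
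One can find in polynomial time a number $\sigma\in P^{-22}\mathbb Z$ with $P^2\le\sigma\le\frac54P^2$ such that, for $S\sim\mathcal N(\sigma^2/2-\ln N,\sigma^2)$,
\[
P^{-21}\le\theta:=\PP[S>0]\le2P^{-21}.
\]
There is a number $h$ with $\frac12P^{-2}\le h=o(1/P)$ such that, with $\Psi:=\E S^+$,
\begin{equation}\label{eq:tail}
\PP[S>r]\le\theta\e^{-hr}\quad\text{and}\quad\E(S+r)^+\ge\Psi+\theta r\qquad\text{for all }r\in\R.
\end{equation}
In particular $\Psi\le\theta/h\le2P^2\theta$.
\end{mylem}
\begin{proof}
See Appendix~\ref{ap:sigma}.
\end{proof}

The signal for the symbol $a$ is $v_a:=\sigma c_a/\sqrt L$. If $K$ symbols are individually uniform, their noisy signals are jointly close to pure noise, no matter how the heads depend on each other.

\begin{mylem}\label{lem:cover}
Let $A=(A_1,\dots,A_K)$ be random symbols such that each head $\bar A_i$ is uniform, and the string of the remaining $K(\ell-b)$ bits is uniform and independent of the heads. Let $U:=(v_{A_1},\dots,v_{A_K})+Z$. Then
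\[
D(P_U\|\nu)\le K\Psi+2K\theta,
\]
and $\E D(P_{U|J}\|\nu)\le2(K\Psi+2K\theta)$ for every function $J$ of $A$ that takes at most two values.
\end{mylem}
\begin{proof}
See Appendix~\ref{ap:cover}.
\end{proof}

The transmitter in \eqref{eq:capacity} may use the entire cube, so we have to make it worth its while to send these signals with heads in $\T$. Consider the following NAND circuit, in which each gate $g$ has a weight $\gamma_g$. It has a \emph{reference wire} $0$, representing the constant true, and $K\ell$ \emph{input wires}, representing symbols $a_1,\dots,a_K$.
\begin{enumerate}[(a)]
\item A \emph{checker} with at most $P$ gates tests whether $(\bar a_1,\dots,\bar a_K)\in\T$. The output wire of its last gate is identified with the reference wire. Its gates have weight $\gamma$.
\item For each $i\le K$ and $l\le L$, a separate \emph{parity circuit} with at most $6\ell$ gates tests whether $c_{a_i}(l)=1$. Its last gate ends in a new wire, called a \emph{signal wire}, which feeds no other gate. Its gates have weight $\gamma/L$.
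\end{enumerate}
The total weight satisfies $\bar\gamma:=\sum_g\gamma_g\le\gamma(P+6K\ell)\le7P^{-11}$. It is important that this bound does not depend on $L$.

Let $\xi$ be a real vector indexed by the wires, and let $\xi^{(i)}\in\R^L$ collect its entries on the signal wires of symbol $i$. If $\xi$ has entries $\pm1$, we read wire $j$ as true when $\xi_j=\xi_0$. We express the gates by a quadratic form, as is customary in reductions to maximum cut. For a gate $g$ with inputs $j,j'$ and output $j''$, put $y:=(\xi_j,\xi_{j'},\xi_{j''},\xi_0)$ and $\alpha:=(1,1,2,-1)$. For sign vectors, inspection shows that $\langle\alpha,y\rangle^2=1$ if the gate is satisfied and $\langle\alpha,y\rangle^2\ge9$ if it is violated. The squares of the six linear forms
\[
\sqrt{\gamma_g}\,(\alpha_ry_s-\alpha_sy_r),\qquad1\le r<s\le4,
\]
add up to $\gamma_g(7\|y\|^2-\langle\alpha,y\rangle^2)$ by Lagrange's identity. Let $\BB$ be the rational matrix whose rows are these forms, for all gates. Then
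\begin{equation}\label{eq:penalty}
\|\BB\xi\|^2\le27\bar\gamma-8\sum_{g\text{ violated}}\gamma_g\qquad\text{for sign vectors }\xi,
\end{equation}
with equality if no gate is violated. Let $e_j$ be seven times the total weight of the gates in whose vector $y$ the wire $j$ occurs, counted with multiplicity. Every wire occurs somewhere, because $a\mapsto c_a$ is injective. For all real $\xi$,
\begin{equation}\label{eq:diag}
\|\BB\xi\|^2\le\sum_je_j\xi_j^2,\qquad\sum_je_j=28\bar\gamma.
\end{equation}

We can now define the channel. Put $d_j:=\sigma^2/L$ for signal wires and $d_j:=e_j/\kappa$ for all other wires. Signal wires have $e_j=7\gamma/L$, so $e_j\le\kappa d_j$ for every $j$. With $\rho:=P^{-44}/L$, each $d_j/\rho$ is a positive integer. Wire $j$ is represented by a group of $d_j/\rho$ channel inputs, which gives $n_0:=\sum_jd_j/\rho$ inputs in total. For $x\in\R^{n_0}$, let $\xi_j(x)$ be the average of $x$ over group $j$, and define
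\begin{equation}\label{eq:H0}
\HH_0x:=\big(\sqrt\rho\,x,\ \BB\,\xi(x)\big).
\end{equation}
The dimensions of $\HH_0$ are polynomial in $P$, and so are the numerators and denominators of its entries. The matrix $\BB$ has at most $42P^5L\le n_0$ rows. By \eqref{eq:diag} and convexity, $\|\BB\xi(x)\|^2\le\kappa\sum_jd_j\xi_j(x)^2\le\kappa\rho\|x\|^2$, that is,
\begin{equation}\label{eq:condition}
\rho\,\Id\preceq\HH_0^\top\HH_0\preceq(1+\kappa)\rho\,\Id.
\end{equation}
Among the first $n_0$ outputs, add those of group $j$ and divide by $\sqrt{d_j/\rho}$. The result is $\sqrt{d_j}\,\xi_j(x)$ plus standard normal noise, independently for different $j$. We call it the \emph{output of wire} $j$.

The next two propositions compare $C(\HH_0)$ with the explicit number
\[
C_0:=\tfrac12\Big(\sum_jd_j+27\bar\gamma\Big)-K\Psi.
\]
The first exhibits a primal solution and the second a dual solution.

\begin{myprop}\label{prop:true}
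If $\Phi$ is true, then $C(\HH_0)\ge C_0-3K\theta$.
\end{myprop}
\begin{proof}
Draw the heads from the distribution in Proposition~\ref{prop:marginals}(i), and complete them by independent uniform bits to symbols $A$. Let $\xi^A$ be the sign vector obtained by evaluating the circuit on $A$, with $\xi^A_0=1$. It violates no gate. Let $\Xi_0$ be an independent uniform sign, put $\Xi:=\Xi_0\xi^A$, and let all inputs of group $j$ send $\Xi_j$.

Denote by $Y'$ the outputs of the signal wires, so that $Y'=\Xi_0(v_{A_1},\dots,v_{A_K})+Z'$. Denote by $Y''=\mathsf M\,\Xi+Z''$ the outputs of all other wires together with the outputs belonging to the rows of $\BB$. By \eqref{eq:diag},
\begin{equation}\label{eq:M}
\|\mathsf M\xi\|^2\le(1+\kappa^{-1})\sum_je_j\xi_j^2,\qquad\Gamma:=(1+\kappa^{-1})\sum_je_j=O(P^{-11}).
\end{equation}
Data processing, \eqref{eq:identity} and the chain rule give
\begin{equation}\label{eq:chain}
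C(\HH_0)\ge\tfrac12\Big(\sum_jd_j+27\bar\gamma\Big)-D(P_{Y'}\|\nu)-\E D(P_{Y''|Y'}\|\nu).
\end{equation}
By convexity, the symmetry of $\nu$ and Lemma~\ref{lem:cover}, we have $D(P_{Y'}\|\nu)\le K\Psi+2K\theta$. It remains to bound the last term by $K\theta$.

We first show that $Y'$ reveals little about any single wire. Lemma~\ref{lem:cover} with $J=\xi_j^A$ yields
\[
I(\Xi_j;Y')\le I(\Xi_0,J;Y')\le\E D(P_{Y'|\Xi_0,J}\|\nu)\le2(K\Psi+2K\theta)\le6P^2K\theta.
\]
Let $\mu:=\E[\Xi\,|\,Y']$. Since $\Xi_j$ is a uniform sign, Pinsker's inequality gives $\E\mu_j^2\le2I(\Xi_j;Y')\le12P^2K\theta$.

Now let $V$ and $\tilde V$ be conditionally independent copies of $\mathsf M\,\Xi$ given $Y'$. By \eqref{eq:M}, $|\langle V,\tilde V\rangle|\le\Gamma\le1$. We bound the relative entropy by the $\chi^2$-divergence and use $\e^s\le1+s+s^2$ for $|s|\le1$ to obtain
\[
D(P_{Y''|Y'}\|\nu)\le\E\big[\e^{\langle V,\tilde V\rangle}\,\big|\,Y'\big]-1\le\|\mathsf M\mu\|^2+\Gamma^2.
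\]
By \eqref{eq:M}, the expectation of the right-hand side is at most $12P^2K\theta\,\Gamma+\Gamma^2=O(P^{-9})K\theta+O(P^{-22})$. This is at most $K\theta$, because $\theta\ge P^{-21}$.
\end{proof}

\begin{myprop}\label{prop:false}
If $\Phi$ is false, then $C(\HH_0)\le C_0-5K\theta$.
\end{myprop}
\begin{proof}
With $g_i$ from Proposition~\ref{prop:marginals}(ii), define for $u\in\R^L$
\[
f_i(u):=\max_{a\in\{0,1\}^\ell,\ s=\pm1}\Big(g_i(\bar a)+s\langle u,v_a\rangle-\tfrac{\sigma^2}2-\ln N\Big)^+.
\]
We apply \eqref{eq:dual} to $f:=\sum_if_i(u_i)$, where $u_i$ collects the outputs of the signal wires of symbol $i$.

Consider the first term of \eqref{eq:dual}. Under pure noise the $u_i$ are independent and standard normal. Tilting $\nu$ by the density $\e^{s\langle u,v_a\rangle-\sigma^2/2}$ gives $s\langle u,v_a\rangle-\sigma^2/2-\ln N$ the law of $S$. We bound $\e^{f_i}$ by one plus the sum of those exponentials whose exponent is positive, and use \eqref{eq:g} and \eqref{eq:tail}:
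\[
\E\,\e^{f_i(Z)}\le1+\frac2N\sum_a\e^{g_i(\bar a)}\,\PP[S>-g_i(\bar a)]\le1+2\theta\e^{hP}\le1+3\theta.
\]
Hence $\ln\E\,\e^{f(Z)}\le3K\theta$.

For the second term, fix $x\in[-1,1]^{n_0}$ and write $\xi=\xi(x)$. Let $\zeta$ be a random sign vector with independent entries and mean $\xi$, and let $a_1,\dots,a_K$ be the symbols on its input wires. Let $w(\zeta)$ be the total weight of the gates that it violates. By convexity and \eqref{eq:penalty},
\begin{equation}\label{eq:energy}
\tfrac12\|\HH_0x\|^2\le\tfrac12\Big(\sum_jd_j+27\bar\gamma\Big)-4\,\E w(\zeta).
\end{equation}
Under the input $x$ we have $u_i=\sigma\xi^{(i)}/\sqrt L+Z_i$. For any fixed value of $\zeta$, the choice $(a,s)=(a_i,\zeta_0)$ in the definition of $f_i$ and the second inequality in \eqref{eq:tail} give
\[
\E f_i(u_i)\ge\Psi+\theta\Big(g_i(\bar a_i)+\frac{\sigma^2}L\zeta_0\langle\xi^{(i)},c_{a_i}\rangle-\sigma^2\Big).
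\]
We average this inequality over $\zeta$. Since $\zeta^{(i)}$ is independent of $(\zeta_0,a_i)$, the vector $\xi^{(i)}$ may then be replaced by $\zeta^{(i)}$. Let $k(\zeta)$ be the number of pairs $(i,l)$ with $\zeta^{(i)}_l\ne\zeta_0c_{a_i}(l)$. Summing over $i$ and combining with \eqref{eq:energy}, we find
\begin{equation}\label{eq:bracket}
\tfrac12\|\HH_0x\|^2-\E f(\HH_0x+Z)\le C_0-\E\Big[4w(\zeta)-\frac{2\theta\sigma^2}Lk(\zeta)+\theta\sum_ig_i(\bar a_i)\Big].
\end{equation}
Each pair counted by $k(\zeta)$ forces a violated gate in its own parity circuit, and heads outside $\T$ force a violated gate in the checker. Thus
\[
w(\zeta)\ge\frac\gamma Lk(\zeta)+\gamma\,\one\{(\bar a_1,\dots,\bar a_K)\notin\T\}.
\]
Our parameters satisfy $2\theta\sigma^2\le8P^{-17}\le4\gamma$. If the heads lie in $\T$, the bracket in \eqref{eq:bracket} is therefore at least $8K\theta$ by \eqref{eq:g}. If they do not, it is at least $4\gamma-KP\theta\ge8K\theta$. Hence \eqref{eq:dual} gives $C(\HH_0)\le3K\theta+C_0-8K\theta$.
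\end{proof}

For the matching upper bound on the complexity we pass to an exponentially large DMC.

\begin{mylem}\label{lem:discrete}
Given a rational matrix $\HH$ and $r\in\mathbb N$, one can compute, in time polynomial in $r$ and the size of $\HH$, an integer $k\ge r$ and a circuit with the following property. From an input in $\X:=[-1,1]^n\cap2^{-k}\mathbb Z^n$ and uniform random bits, the circuit generates the output of a DMC $\hat W$ with $|C(\hat W)-C(\HH)|\le2^{-r}$. For every distribution on $\X$, the mutual informations across the two channels also differ by at most $2^{-r}$.
\end{mylem}
\begin{proof}
See Appendix~\ref{ap:discrete}.
\end{proof}

\begin{myprop}\label{prop:space}
For rational $\HH$, the capacity $C(\HH)$ can be computed to within $\varepsilon$ in space polynomial in $1/\varepsilon$ and the size of $\HH$.
\end{myprop}
\begin{proof}
See Appendix~\ref{ap:space}.
\end{proof}

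Together, these statements give the main result.

\begin{mythm}\label{thm:main}
Fix $\delta\in(0,1)$ and $\kappa>0$. A deterministic polynomial-time algorithm maps each formula $\Phi$ to a matrix $\HH\in\mathbb Q^{m\times n}$ and a rational $c>0$ such that
\begin{equation}\label{eq:gap}
C(\HH)\ge c+10\,n^{1-\delta}\ \text{ if $\Phi$ is true},\qquad C(\HH)\le c\ \text{ if $\Phi$ is false}.
\end{equation}
Here $|\Phi|\le n\le m\le2n$, the entries of $\HH$ have $O(\log n)$ bits, and $\rho\,\Id\preceq\HH^\top\HH\preceq(1+\kappa)\rho\,\Id$ for some $\rho\in[n^{-\delta},1]$. Consequently, approximating $C(\HH)$ to within one bit is PSPACE-complete, and so is approximating it to within $n^{1-\delta}$.
\end{mythm}
\begin{proof}
The numbers $\theta$ and $\Psi$ are one-dimensional Gaussian integrals and can be evaluated to inverse polynomial accuracy in polynomial time. We can thus find a rational $c_0\in[C_0-5K\theta,C_0-4K\theta]$, and $c_0>0$ because $\sum_jd_j\ge K\sigma^2$. By Propositions~\ref{prop:true} and~\ref{prop:false}, $C(\HH_0)\ge c_0+P^{-21}$ if $\Phi$ is true, and $C(\HH_0)\le c_0$ otherwise.

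Let $\HH$ be block diagonal with $R:=(10P^{21}n_0)^{\lceil1/\delta\rceil}$ copies of $\HH_0$, so that $n=Rn_0$, and put $c:=Rc_0$. The blocks have independent noise and separate input constraints, hence $C(\HH)=R\,C(\HH_0)$. Since $RP^{-21}\ge10R^{1-\delta}n_0\ge10n^{1-\delta}$, we obtain \eqref{eq:gap}. The stated properties of $\HH$ follow from \eqref{eq:H0}, \eqref{eq:condition} and $\rho\ge1/n_0\ge n^{-\delta}$. An estimate of $C(\HH)$ with either accuracy separates the two cases in \eqref{eq:gap}, and Proposition~\ref{prop:space} provides such an estimate in polynomial space.
\end{proof}

\begin{myremark}[Integration oracles]
Suppose that an algorithm may call a $\#\mathrm P$ oracle. It can then evaluate exponentially fine Riemann sums of any polynomial-time integrand over the cube. By Theorem~\ref{thm:main}, it still cannot approximate $C(\HH)$ to within $n^{1-\delta}$ in polynomial time, unless $\mathrm P^{\#\mathrm P}=\PSPACE$. Under this assumption, numerical integration is not the only obstacle to extending the method of \cite{sutter} to many inputs.
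\end{myremark}

\begin{myremark}[A posteriori bounds]
Primal-dual methods certify their result by exhibiting an upper and a lower bound. Suppose that lower bounds within $n^{1-\delta}$ of $C(\HH)$ always had certificates of polynomial length that can be checked in polynomial time. Then \eqref{eq:gap} would give $\PSPACE=\mathrm{NP}$. The same holds for upper bounds, since PSPACE is closed under complement.
\end{myremark}

\subsection{Codes with Efficient Encoders}

A \emph{sampler} of block length $T$ is a Boolean circuit that maps uniform random bits to a sequence $X^T$ of $T$ vectors in $[-1,1]^n$, written as binary fixed-point numbers. Its size counts gates, input bits and output bits. We denote the channel outputs by $Y^T$. An \emph{encoder} is a sampler in which $k$ of the input bits are designated as the message, and its rate is $(k\ln2)/T$. Let $P_{\rm e}$ be the average error probability of the best decoder, which need not be efficient. We call $1-P_{\rm e}$ times the rate the \emph{throughput} of the code. Samplers and encoders may depend on $\HH$ in an arbitrary way.

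\begin{mythm}\label{thm:codes}
Assume that $\PSPACE\ne\AM$, and fix $\delta\in(0,1)$, $\kappa>0$ and $d\in\mathbb N$. Then infinitely many of the matrices $\HH$ in Theorem~\ref{thm:main} have the following properties.
\begin{enumerate}[(i)]
\item Every sampler of size at most $n^d$ satisfies $\frac1TI(X^T;Y^T)\le C(\HH)-2n^{1-\delta}$.
\item Every code with an encoder of size at most $n^d$ has throughput at most $C(\HH)-n^{1-\delta}$.
\end{enumerate}
\end{mythm}
\begin{proof}
By Fano's inequality the throughput is at most $\frac1T(I(X^T;Y^T)+\ln2)$, so (i) implies (ii). Suppose that (i) holds for only finitely many of the matrices. As $n\ge|\Phi|$, it then fails for the matrices of all sufficiently long formulas. We derive an Arthur-Merlin proof for true formulas.

We use the \emph{entropy difference} problem. Its input consists of two circuits whose output entropies, on uniform inputs, are promised to differ by at least one bit. The task is to decide whether the first entropy is the larger one. This problem has a constant-round Arthur-Merlin proof \cite{goldreich,aiello}.

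Given $\Phi$, Arthur computes $(\HH,c)$. Merlin sends a sampler of size at most $n^d$, whose outputs Arthur clips to $[-1,1]$. If $\Phi$ is true, Merlin can achieve $I(X^T;Y^T)\ge Tc+8$. If $\Phi$ is false, every sampler has $I(X^T;Y^T)\le T\,C(\HH)\le Tc$.

Arthur applies Lemma~\ref{lem:discrete} with $r=n^d+4$ to the block-diagonal matrix with $T$ copies of $\HH$. The grid $\X$ then contains all outputs of the sampler. This gives him a circuit that generates $X^T$ together with a discrete output $\hat Y$, and $I(X^T;\hat Y)$ is within $\frac1{16}$ of $I(X^T;Y^T)$. He picks an integer $u$ with $2\le u-Tc/\ln2\le4$ and forms two circuits. The first outputs independent samples of $X^T$ and of $\hat Y$. The second outputs a joint sample $(X^T,\hat Y)$ and $u$ further uniform bits. Measured in bits, their entropies differ by $I(X^T;\hat Y)/\ln2-u$. This is at least $1$ for a true formula and Merlin's best sampler, and at most $-1$ for a false formula and any sampler. The parties finish by running the protocol for entropy difference. The number of rounds is constant, so $\PSPACE\subseteq\AM$. Since $\AM\subseteq\PSPACE$, this contradicts the assumption.
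\end{proof}

\begin{myremark}[Necessity of an assumption]
Theorem~\ref{thm:codes}(i) cannot be made unconditional without proving that PSPACE lacks circuits of polynomial size. Indeed, Appendix~\ref{ap:space} computes the probabilities of a nearly optimal input distribution in polynomial space. After rounding them to dyadic numbers, the quantile function of this distribution is also computable in polynomial space. Polynomial-size circuits for PSPACE would turn it into a sampler that comes within one bit of capacity.
\end{myremark}

\section{Channels with Nonnegative Gains and General Output Alphabets}\label{sec:general}

We now replace the Gaussian noise by a fixed scalar channel $W$, which maps $t\in[0,1]$ to a law $W_t$ on a countable set or on $\R$. Let $\GG\in\mathbb Q^{m\times n}$ have nonnegative entries and row sums at most one. The associated vector channel takes an input $x\in[0,1]^n$ and produces independent outputs $Y_j\sim W_{(\GG x)_j}$, $j=1,\dots,m$. We denote its capacity by $C_W(\GG)$.

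\begin{myass}\label{ass:smooth}\
\begin{enumerate}[(i)]
\item The laws $W_t$ have jointly measurable densities $\mathrm dW_t/\mathrm dW_0=1+ts+t^2r_t$, where the functions $s$ and $r_t$, $t\in[0,1]$, form a bounded set in $\mathrm L^3(W_0)$.
\item The Fisher information $\mathcal I:=\int s^2\,\mathrm dW_0$ is positive and can be computed to within $\varepsilon$ in time polynomial in $1/\varepsilon$.
\end{enumerate}
\end{myass}

The Gaussian channel $W_t=\mathcal N(t,1)$ satisfies Assumption~\ref{ass:smooth} with $\mathcal I=1$, by Taylor expansion of the density $\e^{ty-t^2/2}$. For weak inputs, all channels that satisfy it behave alike. The next lemma is a uniform version of a classical expansion \cite{prelov}.

\begin{mylem}\label{lem:weak}
Under Assumption~\ref{ass:smooth}, let $V$ take values in $[0,\tau]$, where $\tau\le1$, and let $Y\sim W_V$. Then $I(V;Y)=\frac12\mathcal I\operatorname{Var}(V)+O(\tau^3)$, with a constant that depends only on $W$.
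\end{mylem}
\begin{proof}
See Appendix~\ref{ap:weak}.
\end{proof}

The negative entries of our matrices can be removed at the cost of one additional input.

\begin{mylem}\label{lem:positive}
From a rational $\HH\in[-2,2]^{m\times n}$ one can compute in polynomial time a nonnegative matrix $\HH_+$ with $4m^2$ rows, $n+1$ columns and row sums at most $3n+2$ such that
\[
0\le C(\HH_+)-C(\HH)-\ln\frac{4m(n+2)}{\sqrt{2\pi\e}}\le\ln2.
\]
\end{mylem}
\begin{proof}
See Appendix~\ref{ap:positive}.
\end{proof}

\begin{mythm}\label{thm:general}
Let $W$ satisfy Assumption~\ref{ass:smooth} and fix $\delta\in(0,1)$. Given $\GG\in\mathbb Q^{m\times n}$ as above, it is PSPACE-hard to approximate $C_W(\GG)$ to within $(m+n)^{1-\delta}$.
\end{mythm}
\begin{proof}
Take $\HH\in\mathbb Q^{m_1\times n_1}$ from Theorem~\ref{thm:main} with $\kappa=1$. Its entries lie in $[-2,2]$, and the two cases in \eqref{eq:gap} are at least $10$ apart. By an affine change of the input, $C(\HH_+)$ is the capacity of $x\mapsto2\HH_+x+Z$ on $[0,1]^{n_1+1}$. The entries of $2\HH_+x$ lie in $[0,\Lambda]$, where $\Lambda:=6n_1+4$.

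For a small rational $\tau>0$, compute an integer $R$ with $|R-1/(\mathcal I\tau^2)|\le1$, and let $\GG_0$ consist of $R$ copies of $2\tau\HH_+$ stacked on top of each other. We compare it with the Gaussian channel on $[0,1]^{n_1+1}$ whose matrix consists of $R$ stacked copies of $2\HH_+/\sqrt R$. The latter has capacity $C(\HH_+)$, because the sum of the $R$ output vectors is a sufficient statistic.

Fix an input distribution and exchange the $4m_1^2R$ outputs one at a time, as in Lindeberg-type proofs of channel universality \cite{krzakala}. Consider an output that observes $V=(2\HH_+X)_j$, and let $Y^\circ$ denote all other outputs at that stage. By the chain rule and Lemma~\ref{lem:weak}, applied conditionally on $Y^\circ$ to both kinds of output, the exchange alters the mutual information by at most
\[
\tfrac12\big|\mathcal I\tau^2-R^{-1}\big|\,\E\operatorname{Var}(V|Y^\circ)+O(\tau^3\Lambda^3)=O(\tau^3\Lambda^3).
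\]
Hence $|C_W(\GG_0)-C(\HH_+)|=O(m_1^2\Lambda^3\tau)$. An inverse polynomial $\tau$ makes this at most one, and it ensures the conditions $\tau\Lambda\le1$ and $\Lambda\le\sqrt R$ needed above. By Lemma~\ref{lem:positive}, the values of $C_W(\GG_0)$ for true and false formulas are then separated by a known interval of length at least $7$. Let $\GG$ be block diagonal with $(m_0+n_0')^{\lceil1/\delta\rceil}$ copies of $\GG_0$, where $m_0\times n_0'$ is the format of $\GG_0$. By additivity the separation becomes at least $7(m+n)^{1-\delta}$.
\end{proof}

\subsection*{Discrete-Time Poisson Channel}

In an optical link with $n$ peak-limited sources and $m$ photon counters, counter $j$ records a Poisson variable with mean $\eta+(\GG x)_j$. Fix a rational dark current $\eta>0$, for instance the value $\eta=1$ used in the numerical example of \cite{sutter}. The underlying scalar channel has
\[
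\frac{\mathrm dW_t}{\mathrm dW_0}(y)=\e^{-t}\Big(1+\frac t\eta\Big)^y,\qquad y\in\mathbb N_0.
\]
The first two derivatives in $t$ grow at most exponentially in $y$, uniformly for $t\in[0,1]$, and the Poisson law has all exponential moments. Thus Assumption~\ref{ass:smooth} holds with $s(y)=y/\eta-1$ and $\mathcal I=1/\eta$. By Theorem~\ref{thm:general}, it is PSPACE-hard to approximate the capacity of the peak-limited vector Poisson channel to within $(m+n)^{1-\delta}$.

\begin{myremark}[Gaussian channel with a quantized output]
Let $W_t$ be the law of $\mathsf Q(t+Z)$, where $Z$ is standard normal and $\mathsf Q$ is a fixed quantizer given by a finite, nonempty set of rational thresholds. The probabilities of the bins are positive and smooth in $t$, and that of the top bin has a positive derivative. The Fisher information is an explicit expression in Gaussian integrals. Assumption~\ref{ass:smooth} is therefore satisfied, and Theorem~\ref{thm:general} applies. This includes receivers that keep only the sign of each output.
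\end{myremark}

\section{Conclusion and Future Work}\label{sec:conclusion}

We have shown that approximating the capacity of a Gaussian vector channel under per-input peak-power constraints is PSPACE-complete, for errors ranging from one bit to $n^{1-\delta}$. Unless $\PSPACE=\AM$, some of these channels have no nearly optimal input distribution that a small circuit can generate, and hence no nearly optimal code with a small encoder. PSPACE-hardness carries over to Poisson noise with positive dark current and to quantized outputs.

These are worst-case results for a growing number of inputs, and the polynomials in the reduction have large degree. They do not restrict what can be done for scalar channels or for randomly drawn matrices. In our instances the signal-to-noise ratio $\rho$ per input is at least $n^{-\delta}$, but it tends to zero. We do not know the complexity when all singular values of $\HH$ lie between two positive constants. We also leave open whether efficient encoders can be forced to lose a constant number of bits per input, and how hard the problem is when the cube is replaced by a Euclidean ball.

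\appendix

\section{Proofs}

Auxiliary symbols introduced in one of the following proofs are local to it.

\subsection{Proof of Proposition~\ref{prop:marginals}}\label{ap:marginals}

\emph{Step 1: arithmetization.} This step is Shen's version \cite{shen} of Shamir's protocol \cite{shamir}. Let $\Phi=Q_1z_1\cdots Q_kz_k\,\varphi(z)$, and let $d\ge3$ be three times the number of clauses of $\varphi$. Let $\tau$ be the smallest power of two above $k(k+1)$, let $q$ be the smallest power of two with $q\ge4\tau d$, and let $\F$ be the field with $q$ elements.

We define polynomials $\varphi_{\tau-1},\dots,\varphi_0\in\F[z_1,\dots,z_k]$. Represent the literals by $z_j$ and $1-z_j$, and let $\varphi_{\tau-1}$ be the product over all clauses of $1-\prod(1-\text{literal})$. Each $\varphi_t$ with $t<\tau-1$ arises from $\varphi_{t+1}$ by an operation on one variable $z_j$, where $j=j(t)$. If $p_0$ and $p_1$ denote $\varphi_{t+1}$ with $z_j$ set to $0$ and $1$, then $\varphi_t=O_t(z_j,p_0,p_1)$ is one of
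\[
\forall_j:\ p_0p_1,\qquad\exists_j:\ p_0+p_1-p_0p_1,\qquad\mathrm{Lin}_j:\ (1-z_j)p_0+z_jp_1.
\]
For $i=k,\dots,1$ we apply $\mathrm{Lin}_1,\dots,\mathrm{Lin}_k$ and then the quantifier $Q_i$. The remaining steps are filled with $\mathrm{Lin}_1$. Quantifiers act only on multilinear polynomials, so every $\varphi_t$ has degree at most $d$ in each variable. Linearization preserves the values on Boolean points and does not reintroduce an eliminated variable. Hence $\varphi_0$ is the constant $1$ if $\Phi$ is true, and the constant $0$ otherwise.

\emph{Step 2: moves.} A \emph{state} is a triple $\omega=(t,z,v)$ in $\Omega:=\{0,\dots,\tau-1\}\times\F^k\times\F$. It is \emph{correct} if $v=\varphi_t(z)$, so a fraction $1/q$ of all states is correct. A \emph{move} is a tuple $(\omega,(\omega_r)_{r\in\F})\in\Omega^{q+1}$, with $\omega=(t,z,v)$, of one of two kinds.
\begin{enumerate}[(a)]
\item $t<\tau-1$, and for $j=j(t)$ there is a univariate polynomial $p$ of degree at most $d$ such that $v=O_t(z_j,p(0),p(1))$ and $\omega_r=(t+1,\,z+r\mathbf e_j,\,p(z_j+r))$ for all $r\in\F$. Here $\mathbf e_j$ is the $j$-th unit vector.
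\item $t=\tau-1$, $v=\varphi_{\tau-1}(z)$, and $\omega_r=(0,z,1)$ for all $r\in\F$.
\end{enumerate}
Moves can be recognized in polynomial time, since $p$ is found by interpolation.

Suppose that $\Phi$ is true. Choose a correct state $\omega$ uniformly, and in case (a) let $p$ be $\varphi_{t+1}$ as a function of the $j$-th variable, with the others fixed at their values in $z$. All $\omega_r$ are then correct. For fixed $r$, the map from $(t,z)$ to the first two components of $\omega_r$ is a bijection. Each of the $q+1$ components of this \emph{honest move} is therefore uniform on the correct states.

Suppose that $\Phi$ is false, and define $\psi:\Omega\to[0,1]$ by $\psi(t,z,v):=\frac12\one\{v\ne\varphi_t(z)\}+\frac t{4\tau}$. We claim that every move satisfies
\begin{equation}\label{eq:potential}
\frac1q\sum_{r\in\F}\psi(\omega_r)\ge\psi(\omega)+\frac1q.
\end{equation}
In case (a) the second term of $\psi$ increases by $\frac1{4\tau}$. If $\omega$ is correct, the first term cannot decrease. If $\omega$ is incorrect, then $p$ differs from the restriction of $\varphi_{t+1}$, so at most $d$ of the $\omega_r$ are correct. The first term then decreases on average by at most $\frac d{2q}\le\frac1{8\tau}$. The net increase is at least $\frac1{8\tau}\ge\frac1q$. In case (b) we have $\psi(\omega)<\frac14$ and $\psi(\omega_r)=\frac12$. This proves \eqref{eq:potential}.

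\emph{Step 3: uniform marginals.} Let $K:=q+2$, and let $\Omega_0$ be the set of states with $v=0$, which has density $1/q$. Let $\T_0\subseteq\Omega^K$ consist of all moves followed by an element of $\Omega_0$, and of all constant tuples $(\omega,\dots,\omega)\in\Omega^{q+1}$ followed by an element of $\Omega\setminus\Omega_0$.

If $\Phi$ is true, take with probability $1/q$ an honest move and a uniform element of $\Omega_0$. Otherwise take the constant tuple of a uniform incorrect state and a uniform element of $\Omega\setminus\Omega_0$. All $K$ marginals are uniform on $\Omega$.

If $\Phi$ is false, let $\psi_0$ be $\psi$ minus its mean over $\Omega$, and put
\[
u_1:=-\psi_0,\qquad u_2=\dots=u_{K-1}:=\frac{\psi_0}q,\qquad u_K(\omega):=\frac1{q^2}-\frac1q\one\{\omega\in\Omega_0\}.
\]
These functions have mean zero and values in $[-1,1]$. On $\T_0$ we have $\sum_iu_i(\omega_i)\ge q^{-2}$. For moves this follows from \eqref{eq:potential}, and for constant tuples it holds with equality.

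\emph{Step 4: repetition.} Let $\lambda:=1/(Kq^2)$ and $M:=16/\lambda^2$. Since $|\Omega|$ is a power of two, we can identify $\Omega^M$ with $\{0,1\}^b$. Let $\T$ consist of all $(a_1,\dots,a_K)\in(\Omega^M)^K$ such that $(a_{1,l},\dots,a_{K,l})\in\T_0$ for every $l\le M$. If $\Phi$ is true, $M$ independent samples from Step 3 prove (i). If $\Phi$ is false, put
\[
g_i(a):=\sum_{l=1}^M\big(\lambda u_i(a_l)-\lambda^2/2\big).
\]
By Hoeffding's lemma the mean of $\e^{g_i}$ is at most one. On $\T$ we have
\[
\sum_ig_i(a_i)\ge M\big(\lambda q^{-2}-K\lambda^2/2\big)=MK\lambda^2/2=8K.
\]
Finally, $|g_i|\le16/\lambda+8$. This bound, $K$, $b$ and the size of a NAND circuit for $\T$ are all polynomial in $|\Phi|$, and we let $P$ be their maximum. \qed

\subsection{Proof of Lemma~\ref{lem:sigma}}\label{ap:sigma}

Let $\phi$ and $Q$ be the density and the tail function of the standard normal law. Then $\theta=Q(t)$ with $t:=(\ln N)/\sigma-\sigma/2$. At $\sigma=P^2$ we have $t>0.19P^2$, so $\theta<P^{-21}$. At $\sigma=\frac54P^2$ we have $t<0$, so $\theta>\frac12$. In between, $|\mathrm dt/\mathrm d\sigma|<2$, and hence $\theta$ is a $1$-Lipschitz function of $\sigma$. Some point of $P^{-22}\mathbb Z$ in this range thus has $\theta$ within $P^{-22}$ of $\frac32P^{-21}$. Evaluating $\theta$ to accuracy $P^{-22}$ at all these points yields a suitable $\sigma$.

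For this $\sigma$ we have $t\ge1$, and $Q(t)\le\e^{-t^2/2}$ gives $t\le7\sqrt{\ln P}$. Put $h:=\phi(t)/(\sigma Q(t))$. The standard bounds $t\le\phi(t)/Q(t)\le t+1/t$ imply $\frac12P^{-2}\le h\le14P^{-2}\sqrt{\ln P}$. The function $r\mapsto\ln\PP[S>r]$ is concave with slope $-h$ at zero, which proves the first inequality in \eqref{eq:tail}. The second follows from $(S+r)^+\ge(S+r)\one\{S>0\}$. Lastly, $\Psi=\int_0^\infty\PP[S>r]\,\mathrm dr\le\theta/h$. \qed

\subsection{Proof of Lemma~\ref{lem:cover}}\label{ap:cover}

We adapt the use of Jensen's inequality in channel resolvability \cite{hayashi}. The average over a random codebook is replaced by an average over the noise components orthogonal to the transmitted signals. Let $J$ be a function of $A$ with at most $k\in\{1,2\}$ values. The first assertion corresponds to $k=1$.

Put $\Lambda_i(a):=\exp(\langle U_i,v_a\rangle-\sigma^2/2)$, where $U_i=v_{A_i}+Z_i$. Then
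\begin{equation}\label{eq:cover1}
\E D(P_{U|J}\|\nu)=\E\ln\sum_{a_1,\dots,a_K}P_{A|J}(a_1,\dots,a_K|J)\prod_{i=1}^K\Lambda_i(a_i).
\end{equation}
Let $V_i:=\langle U_i,v_{A_i}\rangle$ and $S_i:=V_i-\sigma^2/2-\ln N$. The $S_i$ are independent copies of $S$, and they are independent of $A$. Condition on $A$ and on all $S_i$. The blocks $U_i$ remain independent, and $\Lambda_i(A_i)=N\e^{S_i}$. For $a\ne A_i$ write $v_a=\alpha v_{A_i}+v^\perp$ with $v^\perp$ orthogonal to $v_{A_i}$. Here $|\alpha|\le\beta$ and $\|v^\perp\|^2=(1-\alpha^2)\sigma^2$. The conditional mean of $\Lambda_i(a)$ is therefore $\exp(\alpha V_i-\alpha^2\sigma^2/2)\le\e^{\beta|V_i|}$.

Group the terms in \eqref{eq:cover1} by the set $M=\{i:a_i=A_i\}$, and write $B:=2^b$. If $M\ne\emptyset$, the symbols $(A_i)_{i\in M}$ take any given value with probability at most $B^{-1}(B/N)^{|M|}$. This uses the uniformity of one head and of all bits outside the heads. Conditioning on $J$ increases this probability by a factor of at most $1/P_J(J)$. The conditional mean of the sum in \eqref{eq:cover1} is thus at most
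\[
\e^{\beta\sum_i|V_i|}\Big(1+\frac{F-1}{P_J(J)}\Big),\qquad\text{where}\quad F:=1+\frac1B\Big(\prod_{i=1}^K\big(1+B\e^{S_i}\big)-1\Big).
\]
By Bernoulli's inequality, $1+(F-1)/P_J(J)\le F^{1/P_J(J)}$. Moreover $F$ is independent of $J$, $\E[1/P_J(J)]\le k$, and $\E|V_i|\le\sigma^2+\sigma\le2P^4$. Jensen's inequality now gives
\begin{equation}\label{eq:cover2}
\E D(P_{U|J}\|\nu)\le k\,\E\ln F+2KP^{-22}.
\end{equation}

To bound $F$, relabel the indices so that $S_1$ is the largest. Then
\[
F=1+\sum_i\e^{S_i}\prod_{j>i}\big(1+B\e^{S_j}\big)\le\prod_i\big(1+\e^{S_i}\big)\prod_{j>1}\big(1+B\e^{\min\{S_1,S_j\}}\big).
\]
In any labeling we therefore have
\[
\ln F\le\sum_i\ln\big(1+\e^{S_i}\big)+\sum_{i<j}\ln\big(1+B\e^{\min\{S_i,S_j\}}\big).
\]
For $\lambda>0$, the derivative of $r\mapsto\ln(1+\lambda\e^r)$ is at most $\min\{1,\lambda\e^r\}$. Together with \eqref{eq:tail} this yields
\begin{align*}
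\E\ln\big(1+\e^{S}\big)&\le\int_{\R}\min\{1,\e^r\}\,\PP[S>r]\,\mathrm dr\le\Psi+\frac\theta{1-h},\\
\E\ln\big(1+B\e^{\min\{S_i,S_j\}}\big)&\le\int_{\R}\min\{1,B\e^r\}\,\theta^2\e^{-2hr}\,\mathrm dr=\theta^2B^{2h}\Big(\frac1{2h}+\frac1{1-2h}\Big).
\end{align*}
Since $B^{2h}\le\e^{2hP}\to1$, the last expression is $O(P^2\theta^2)$. Using $KP^2\theta=o(1)$, we conclude that $\E\ln F\le K\Psi+(1+o(1))K\theta$. As $2KP^{-22}=o(K\theta)$, the right-hand side of \eqref{eq:cover2} is at most $k(K\Psi+2K\theta)$. \qed

\subsection{Proof of Lemma~\ref{lem:discrete}}\label{ap:discrete}

We begin with a continuity estimate. Suppose that two channels share a finite input alphabet $\X$, and that for each input their output laws are within total variation distance $\tau\le\frac12$. Couple their outputs $Y,Y'$ so that $E:=\one\{Y\ne Y'\}$ has mean at most $\tau$. For every input distribution,
\begin{equation}\label{eq:continuity}
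I(X;Y)\le I(X;Y')+I(X;E|Y')+I(X;Y|Y',E)\le I(X;Y')+H_{\rm b}(\tau)+\tau\ln|\X|,
\end{equation}
where $H_{\rm b}$ is the binary entropy. The same holds with $Y$ and $Y'$ exchanged.

Let $[\,\cdot\,]$ denote coordinatewise rounding to $2^{-k}\mathbb Z$. Generate $\hat Z_1,\dots,\hat Z_m\in2^{-k}\mathbb Z\cap[-k,k]$ independently, each from $3k$ uniform bits, by bisection on the normal distribution function evaluated to accuracy $2^{-3k}$. This takes polynomial time, and each $\hat Z_j$ is within total variation distance $O(2^{-k})$ of $[Z_j]$. On input $x\in\X$, the channel $\hat W$ outputs $[\HH x]+\hat Z$. Spreading this output uniformly over its rounding cell does not change any mutual information, and it produces a law within distance $O(m2^{-k})$ of $\mathcal N(\HH x,\Id)$. Hence \eqref{eq:continuity} applies to inputs on $\X$, with $\ln|\X|=O(nk)$.

For an arbitrary input $X$ on the cube, $I(X;Y)=I([X];Y)+I(X;Y\,|\,[X])$. Put $\Delta:=2^{-k}\sum_{i,j}|\HH_{ij}|$, so that $\|\HH(x-[x])\|\le\Delta$. By \eqref{eq:identity}, the second term is at most $\Delta^2/2$. The law of $Y$ given $[X]=x$ is within distance $\Delta$ of $\mathcal N(\HH x,\Id)$. By \eqref{eq:continuity}, the first term is thus close to the mutual information obtained by sending $[X]$ itself.

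For $k$ beyond a polynomial in the size of $\HH$, each of these errors is at most $2^{-k/2}$. A choice of $k\geq r$ that is polynomial in $r$ and this size therefore proves both assertions. \qed

\subsection{Proof of Proposition~\ref{prop:space}}\label{ap:space}

We run the Blahut-Arimoto algorithm without storing its iterates. Obtaining space bounds from iterative methods with few rounds is a standard device, see for example \cite{ito}. Assume $\varepsilon\le1$, and let $\hat W$ be the DMC of Lemma~\ref{lem:discrete} with $2^{-r}\le\varepsilon/3$. Its letters have polynomial length. Its transition probabilities are dyadic numbers of polynomial length, and they can be computed in polynomial space by enumerating the random bits. Define $\lambda_0:=0$ and
\[
p_t(x):=\frac{\e^{\lambda_t(x)}}{\sum_{x'}\e^{\lambda_t(x')}},\qquad\lambda_{t+1}(x):=\lambda_t(x)+D\big(\hat W(\cdot|x)\,\big\|\,p_t\hat W\big),
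\]
where $p_t\hat W$ is the output law. These are the Blahut-Arimoto iterates started from the uniform distribution. The mutual information $I(p_t,\hat W)$ is at least $C(\hat W)-(\ln|\X|)/t$ \cite[Corollary~1]{arimoto}, so $T:=\lceil3\varepsilon^{-1}\ln|\X|\rceil$ iterations suffice.

The relative entropy above lies in $[0,-\ln p_t(x)]$, and hence $0\le\lambda_t\le t\ln|\X|$ by induction. If $\lambda_t$ is changed by at most $\Delta$ in every coordinate, then $\ln p_t$ and the logarithms of the nonzero entries of $p_t\hat W$ change by at most $2\Delta$. Consequently $\lambda_{t+1}$ changes by at most $3\Delta$, and $I(p_t,\hat W)$ by at most $2\Delta+(\e^{2\Delta}-1)\ln|\X|$. It is thus enough to perform each iteration with an error of $3^{-T}$ times an inverse polynomial. All sums have at most exponentially many terms, and all nonzero probabilities are at least exponentially small, so polynomially many bits of working precision suffice.

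To compute one entry of $\lambda_{t+1}$, we loop over the input and output letters and recompute entries of $\lambda_t$ recursively whenever they are needed. The recursion has depth $T$, and each level stores a constant number of letters and partial sums. One further level evaluates $I(p_T,\hat W)$ to within $\varepsilon/3$. \qed

\subsection{Proof of Lemma~\ref{lem:weak}}\label{ap:weak}

For $u\ge-1$ we have $|(1+u)\ln(1+u)-u-u^2/2|\le|u|^3/2$. Consider a probability law $P$ with density $1+ts+r$ with respect to $W_0$, where $|t|\le\tau$ and $r$ has norm $O(\tau^2)$ in $\mathrm L^3(W_0)$. The inequality with $u=ts+r$ and H\"older's inequality give $D(P\|W_0)=\frac12\mathcal It^2+O(\tau^3)$. This applies to each $W_t$ with $t\le\tau$. By Minkowski's inequality it also applies to $P_Y$, with $t=\E V$. The claim follows from $I(V;Y)=\E D(W_V\|W_0)-D(P_Y\|W_0)$. \qed

\subsection{Proof of Lemma~\ref{lem:positive}}\label{ap:positive}

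Pad $\HH$ with zero rows until it has $m^2$ rows. Let $\bar\HH$ be the stack of the four matrices $\frac12\HH,\frac12\HH,-\frac12\HH,-\frac12\HH$. Its entries lie in $[-1,1]$, its columns are orthogonal to the all-ones vector, and $\bar\HH^\top\bar\HH=\HH^\top\HH$. We obtain $\HH_+$ by adding $1$ to every entry of $\bar\HH$ and appending a column with all entries equal to $n+2$.

Write the input as $(X,X_*)$. Decompose the output along the all-ones vector, whose norm is $2m$, and its orthogonal complement. This shows that the channel is equivalent to the pair
\[
Y=\HH X+Z,\qquad Y_*=2m\Big(\sum_{j=1}^nX_j+(n+2)X_*\Big)+Z_*
\]
with independent standard noise. If $X_*$ is uniform on $[-1,1]$ and independent of $X$, then
\[
I(X,X_*;Y,Y_*)\ge I(X;Y)+I(X_*;Y_*|X)\ge I(X;Y)+\ln\frac{4m(n+2)}{\sqrt{2\pi\e}},
\]
because adding noise does not decrease the differential entropy of $2m(n+2)X_*$. Conversely, every input satisfies $I(X,X_*;Y,Y_*)\le I(X;Y)+I(X,X_*;Y_*)$. A scalar channel with standard Gaussian noise and amplitude constraint $A$ has capacity at most $\ln(1+2A/\sqrt{2\pi\e})$ \cite{mckellips,thangaraj}. With $A=4m(n+1)$ and $\sqrt{2\pi\e}\le8m$, this bounds the last term by $\ln\big(8m(n+2)/\sqrt{2\pi\e}\big)$. \qed

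\begin{thebibliography}{99}

\bibitem{telatar} E. Telatar, ``Capacity of multi-antenna Gaussian channels,'' European Transactions on Telecommunications \textbf{10}, 585--595 (1999).

\bibitem{blahut} R. E. Blahut, ``Computation of channel capacity and rate-distortion functions,'' IEEE Transactions on Information Theory \textbf{18}, 460--473 (1972).

\bibitem{arimoto} S. Arimoto, ``An algorithm for computing the capacity of arbitrary discrete memoryless channels,'' IEEE Transactions on Information Theory \textbf{18}, 14--20 (1972).

\bibitem{sutter} T. Sutter, D. Sutter, P. Mohajerin Esfahani, and J. Lygeros, ``Efficient approximation of channel capacities,'' IEEE Transactions on Information Theory \textbf{61} (2015), arXiv:1407.7629.

\bibitem{smith} J. G. Smith, ``The information capacity of amplitude- and variance-constrained scalar Gaussian channels,'' Information and Control \textbf{18}, 203--219 (1971).

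\bibitem{mckellips} A. L. McKellips, ``Simple tight bounds on capacity for the peak-limited discrete-time channel,'' Proceedings IEEE International Symposium on Information Theory (2004).

\bibitem{thangaraj} A. Thangaraj, G. Kramer, and G. B\"ocherer, ``Capacity bounds for discrete-time, amplitude-constrained, additive white Gaussian noise channels,'' IEEE Transactions on Information Theory \textbf{63}, 4172--4182 (2017).

\bibitem{dytso} A. Dytso, M. Goldenbaum, S. Shamai, and H. V. Poor, ``Upper and lower bounds on the capacity of amplitude-constrained MIMO channels,'' arXiv:1708.09517.

\bibitem{beigi} S. Beigi and P. W. Shor, ``On the complexity of computing zero-error and Holevo capacity of quantum channels,'' arXiv:0709.2090.

\bibitem{leditzky} F. Leditzky, M. A. Alhejji, J. Levin, and G. Smith, ``Playing games with multiple access channels,'' Nature Communications \textbf{11}, 1497 (2020).

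\bibitem{agarwal} M. Agarwal, ``PSPACE hardness of approximating the capacity of Markoff channels with noiseless feedback,'' arXiv:1703.08625.

\bibitem{elkouss} D. Elkouss and D. P\'erez-Garc\'ia, ``Memory effects can make the transmission capability of a communication channel uncomputable,'' Nature Communications \textbf{9}, 1149 (2018).

\bibitem{boche} H. Boche, A. Grigorescu, R. F. Schaefer, and H. V. Poor, ``Algorithmic computability of the capacity of Gaussian channels with colored noise,'' Proceedings IEEE Global Communications Conference (2023).

\bibitem{networks} ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.

\bibitem{guruswami} V. Guruswami and P. Xia, ``Polar codes: Speed of polarization and polynomial gap to capacity,'' IEEE Transactions on Information Theory \textbf{61}, 3--16 (2015).

\bibitem{meyer} J. J. Meyer, J. Rizzo, A. Raza, L. Leone, S. Jerbi, and J. Eisert, ``The computational two-way quantum capacity,'' arXiv:2601.15393.

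\bibitem{lfkn} C. Lund, L. Fortnow, H. Karloff, and N. Nisan, ``Algebraic methods for interactive proof systems,'' Journal of the ACM \textbf{39}, 859--868 (1992).

\bibitem{shamir} A. Shamir, ``IP = PSPACE,'' Journal of the ACM \textbf{39}, 869--877 (1992).

\bibitem{shen} A. Shen, ``IP = PSPACE: Simplified proof,'' Journal of the ACM \textbf{39}, 878--880 (1992).

\bibitem{ikm} T. Ito, H. Kobayashi, and K. Matsumoto, ``Oracularization and two-prover one-round interactive proofs against nonlocal strategies,'' Proceedings IEEE Conference on Computational Complexity (2009).

\bibitem{stockmeyer} L. J. Stockmeyer and A. R. Meyer, ``Word problems requiring exponential time,'' Proceedings ACM Symposium on Theory of Computing, 1--9 (1973).

\bibitem{babai} L. Babai and S. Moran, ``Arthur-Merlin games: A randomized proof system, and a hierarchy of complexity classes,'' Journal of Computer and System Sciences \textbf{36}, 254--276 (1988).

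\bibitem{aghp} N. Alon, O. Goldreich, J. H{\aa}stad, and R. Peralta, ``Simple constructions of almost $k$-wise independent random variables,'' Random Structures and Algorithms \textbf{3}, 289--304 (1992).

\bibitem{goldreich} O. Goldreich and S. Vadhan, ``Comparing entropies in statistical zero knowledge with applications to the structure of SZK,'' Proceedings IEEE Conference on Computational Complexity (1999).

\bibitem{aiello} W. Aiello and J. H{\aa}stad, ``Statistical zero-knowledge languages can be recognized in two rounds,'' Journal of Computer and System Sciences \textbf{42}, 327--345 (1991).

\bibitem{prelov} V. V. Prelov and E. C. van der Meulen, ``An asymptotic expression for the information and capacity of a multidimensional channel with weak input signals,'' IEEE Transactions on Information Theory \textbf{39}, 1728--1735 (1993).

\bibitem{krzakala} F. Krzakala, J. Xu, and L. Zdeborov\'a, ``Mutual information in rank-one matrix estimation,'' Proceedings IEEE Information Theory Workshop (2016).

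\bibitem{hayashi} M. Hayashi, ``General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel,'' IEEE Transactions on Information Theory \textbf{52}, 1562--1575 (2006).

\bibitem{ito} T. Ito, ``Polynomial-space approximation of no-signaling provers,'' Proceedings International Colloquium on Automata, Languages and Programming (2010).

\end{thebibliography}

\end{document}
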